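# Optimal Amplification of the Inherent Bellman Error for Reach-Avoid Problems with a Fixed Number of Samples per Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Value Iteration approximates a reach-avoid probability from $N$ random base points, with $M$ successor states for each of $m\ge2$ actions at every point. Its known error bounds are linear in the inherent Bellman error $\beta$, provided that $M$ grows at least like $\beta^{-2}$. This article determines what any algorithm can guarantee from the same samples when $M$ is fixed, $N$ is unlimited, the function class is finite and the bound $\beta$ is known.

In the uniform norm, the least worst-case error of one iteration has order $\min\{1,m^{1/M}\beta\}$. As $\beta\to0$, the best factor multiplying $\beta$ for an iterate in the class is exactly $2m+1$ if $M=1$. For general $M$ it lies between $2\Lambda_M(m-1)+1$ and $2\Lambda_M(m)+1$, where $\Lambda_M$ solves the modular equation of degree $M$. In a $p$-norm with $p<\infty$ no linear bound exists: as $\beta\to0$, the least error has order $\beta^{p/(p+m-1)}$. For small $\beta$ and scaling factors at most one, the same orders, multiplied by the horizon, govern the reach-avoid probability itself.

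## 1. Introduction

This work connects a question in stochastic control with a classical problem of approximation theory. The question concerns the reach-avoid specification, which asks for the largest probability with which a controlled Markov process can be steered into a target set, in finite time, without leaving a safe set. This probability obeys a dynamic programming recursion (Summers and Lygeros, 2010), which has to be approximated when the state space is continuous.

Haesaert, Babuska and Abate (2014) approximate it by Fitted Value Iteration (FVI), building on Munos and Szepesvári (2008). They bound the error of one iteration by three terms. The first is the inherent Bellman error $\beta$ of the function class. The second vanishes as the number $N$ of base points grows. The third has order $\sqrt{\log(mN)/M}$, where $m$ is the number of actions and $M$ is the number of successors drawn per action at each base point. It reflects the bias of a maximum of sample means, which further base points do not reduce. An error of order $\beta$ is therefore guaranteed only when $M$ is at least of order $\beta^{-2}$.

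We ask whether a better use of the same samples can remove the third term while retaining the first. For finite classes and known $\beta$, the third term can be removed, but only at a price in the first. We compute this price.

- If $\beta$ is measured in the uniform norm, it is multiplied by a factor of order $m^{1/M}$. A bounded factor thus requires, and is achieved with, order $\log m$ samples per action. As $\beta\to0$ we find the factor exactly for $M=1$, and up to a shift of $m$ by one for every $M$ (Theorem 6).
- If $\beta$ is measured in a $p$-norm with $p<\infty$, as in the bounds above, then for fixed $M$ and small $\beta$ it is replaced by $\beta^{p/(p+m-1)}$ (Theorem 8).
- For small $\beta$, both losses affect the reach-avoid probability and add up over the horizon, even on models that do not magnify errors between iterations (Theorem 9).

Amplification of approximation errors is known to arise from the geometry of linear features (Lattimore, Szepesvári and Weisz, 2020) and from off-policy data (Amortila, Jiang and Szepesvári, 2023). The effect studied here is different: it occurs for constant functions, under the sampling distribution itself. Xi and Xie (2026) quantify the benefit of repeated sampling at a state for exactly specified classes of action-value functions. The closest algorithmic idea is that of Weisz et al. (2021), who test a linear state-value function through the product of its Bellman residuals over the actions. They allow approximate realizability, but take many samples at each state. Our tests refine that product. To our knowledge, the optimal dependence on $\beta$ at fixed $M$ has not been determined before.

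The proofs use several established ideas. We select a function by pairwise tests, in the manner of Le Cam and Birgé (Birgé, 1983). The lower bounds match moments, as in the study of populations of coins or arms (Tian, Kong and Valiant, 2017; Wang et al., 2022), and one of them starts from a construction of Minsky and Papert (1969). Adding rational functions and clearing denominators is a device of Beigel, Reingold and Spielman (1995). Sherstov (2013) proved it optimal, up to a constant factor in the total degree, for the conjunction of two Boolean functions. Our main tool, Lemma 5, shows that for the sets arising here, with the degree bounded in each variable, this device applied to Zolotarev's rational function is exactly optimal.

All proofs are given in the Appendix.

## 2. Reach-Avoid Problem with a Fixed Number of Samples per Action

### 2.1 Model and Samples

Consider a Markov process on a subset $\mathcal X$ of Euclidean space, with actions $a\in\{1,\dots,m\}$, $m\ge2$, and transition density $\kappa(y\mid x,a)$. Let $A$ be the safe set, $K$ the target set, and $S=A\setminus K$. For measurable $W:S\to[0,1]$ put

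$$q_a(x)=\int\big(\mathbf 1_K(y)+\mathbf 1_S(y)W(y)\big)\kappa(y\mid x,a)\,dy,\qquad \mathsf TW(x)=\max_a q_a(x).$$

The optimal reach-avoid probability from $x_0\in S$ over a horizon $N_t\geq 2$ is $r^*=(\mathsf T^{N_t}0)(x_0)$. We write $H=N_t-1$.

Let $\eta$ be a distribution with positive density on $S$, and let $\|\cdot\|_p$ be the norm of $L^p(\eta)$, for $1\le p\le\infty$. A *batch* consists of independent base points $x^1,\dots,x^N\sim\eta$ and conditionally independent successors $y^{i,a,j}\sim\kappa(\cdot\mid x^i,a)$, $1\le j\le M$. Given $x^i$, the variables

$$Y^{i,a,j}=\mathbf 1_K(y^{i,a,j})+\mathbf 1_S(y^{i,a,j})W(y^{i,a,j})$$

are independent, lie in $[0,1]$, and have means $q_a(x^i)$.

Throughout, $\mathcal W$ is a finite class of measurable functions $S\to[0,1]$. Its inherent Bellman error is $\max_{W\in\mathcal W}\min_{w\in\mathcal W}\|w-\mathsf TW\|_p$.

### 2.2 Least Achievable Error

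**Definition 1.** Fix $m$, $M$, $p$ and $\beta>0$. Let $E_p(\beta)$ be the infimum of the numbers $\Delta$ with the following property. For every choice of $\mathcal X,A,K,\eta,W$ and $\mathcal W$, there are a batch size $N$ and an estimator $\hat W\in\mathcal W$ such that

$$\mathbf P\{\|\hat W-\mathsf TW\|_p\le\Delta\}\ge 3/4$$

for every kernel with $\min_{w\in\mathcal W}\|w-\mathsf TW\|_p\le\beta$. Define $E_p^{\rm free}(\beta)\le E_p(\beta)$ in the same way, allowing $\hat W$ to be any measurable function.

The estimator may be randomized, and it knows everything except the kernel. Our upper bounds remain valid with $3/4$ replaced by any confidence below one.

## 3. Fitted Value Iteration by Pairwise Comparison

Let $\mathcal P_M$ denote the real polynomials of degree at most $M$ in each variable. For $P\in\mathcal P_M$, replace each power $q_a^j$ in the expansion of $P(q)$ by $Y^{i,a,1}\cdots Y^{i,a,j}$. This yields an unbiased estimate of $P(q(x^i))$.

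A *score* is a family of polynomials $\ell_{y,z}\in\mathcal P_M$, indexed measurably by $y,z\in[0,1]$, with $\ell_{y,z}=-\ell_{z,y}$. We require the absolute values of the coefficients of each $\ell_{y,z}$ to sum to at most a common constant $b$. A positive value of $\ell_{y,z}(q)$ counts in favour of $z$, and against $y$, as the value of $\max_aq_a$.

**Algorithm 1.** Given a score, a radius $D$ and a batch:

1. For $w,w'\in\mathcal W$, let $L(w,w')$ be the average over $i$ of the unbiased estimates of $\ell_{w(x^i),w'(x^i)}(q(x^i))$.
2. Let $\mathcal C$ consist of those $w'$ for which $L(w,w')>0$ whenever $\|w-w'\|_p>D$.
3. Return any member of $\mathcal C$, or any member of $\mathcal W$ if $\mathcal C$ is empty.

**Lemma 2.** *Let $w^\circ\in\mathcal W$ and $\zeta>0$. Suppose that*

$$\int\ell_{w(x),w^\circ(x)}(q(x))\,\eta(dx)\ge\zeta$$

*for all $w\in\mathcal W$ with $\|w-w^\circ\|_p>D$. With probability at least $1-|\mathcal W|e^{-N\zeta^2/(2b^2)}$, the output is within $D$ of $w^\circ$. If $p=\infty$, then on the same event the pointwise midpoint $\frac12(\max_{\mathcal C}w+\min_{\mathcal C}w)$ is within $D/2$ of $w^\circ$.*

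## 4. Optimal Error Bounds for a Single Iteration

### 4.1 Indistinguishable Markov Processes

All lower bounds use one family of models. Let $\mathcal X=[0,3)$, $S=[0,1)$, $K=[1,2)$ and $x_0=0$, with $\eta$ uniform. From $x_0$ every action leads to a uniform point of $S$. Given a map $q:S\to[0,1]^m$, the successor of $x\in S\setminus\{x_0\}$ under action $a$ is uniform on

- $K$, with probability $q_a(x)/H$;
- $S$, with probability $q_a(x)(1-1/H)$;
- the unsafe set $[2,3)$, with the remaining probability.

Transitions from outside $S$ play no role. With $V=\max_aq_a$ we have, almost everywhere,

$$\mathsf TW=V\cdot\Big(\frac1H+\Big(1-\frac1H\Big)\int W\,d\eta\Big).\tag{1}$$

For a single iteration we take $H=1$. Then $q$ has the meaning given in Section 2, and $\mathsf TW=V$ for every $W$.

For finitely supported signed measures, write $\pi_0\equiv\pi_1$ if they give the same integral to every polynomial in $\mathcal P_M$. This relation is preserved by products of measures and by affine changes of the individual coordinates.

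**Lemma 3.** *Let $\pi_0\equiv\pi_1$ be probability measures on $[0,1]^m$. Draw $i$ uniformly from $\{0,1\}$ and divide $S$ into $J$ equal cells. Let $q$ be constant on each cell, with values drawn independently from $\pi_i$. From batches with $N$ base points in total, and any number of successors of $x_0$, no rule guesses $i$ with probability above $1/2+N^2/J$.*

### 4.2 Uniform Norm

Let $\mathsf K(k)=\int_0^{\pi/2}(1-k^2\sin^2\vartheta)^{-1/2}d\vartheta$ be the complete elliptic integral. The function

$$\omega(n)=\frac{\mathsf K(\sqrt{1/n})}{\mathsf K(\sqrt{1-1/n})}$$

decreases continuously from $\infty$ to $0$ on $(1,\infty)$. Define $\Lambda_M(n)$ by the modular equation

$$\omega(\Lambda_M(n))=M\,\omega(n),\tag{2}$$

and put $\Lambda_M(1)=1$. Then $\Lambda_M$ is an increasing bijection of $[1,\infty)$, and $\Lambda_1(n)=n$.

In terms of the Hersch–Pfluger function $\varphi_M$, we have $\Lambda_M(n)=\varphi_M(n^{-1/2})^{-2}$. It is known that $r^{-1/M}\varphi_M(r)$ decreases from $4^{1-1/M}$ to $1$ on $(0,1]$ (Anderson, Vamanamurthy and Vuorinen, 1997, Chapter 10). Hence

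$$\frac{(16n)^{1/M}}{16}\le\Lambda_M(n)\le n^{1/M},\qquad \frac{\Lambda_M(m)}{\Lambda_M(m-1)}\le\Big(\frac m{m-1}\Big)^{1/M}.\tag{3}$$

The next lemma is classical. It describes Zolotarev's rational function $f/g$ (see Akhiezer, 1990) in the normalization that we need.

**Lemma 4.** *Let $n>1$ be real and $\Lambda=\Lambda_M(n)$. There are coprime real polynomials $f,g$, nonnegative on $[0,\infty)$ and with $\max(\deg f,\deg g)=M$, such that:*

1. *$f\le g$ on $[0,1]$, and $f\ge ng$ on $[\Lambda,\infty)$.*
2. *For $y\in(0,1)$, the polynomial $f-yg$ has $M$ distinct roots in $(0,1)$.*
3. *For $y>n$, it has $M$ distinct roots in $(\Lambda,\infty)$, the smallest of which tends to $\Lambda$ as $y\downarrow n$.*

To test a candidate value $y$, set $u_a=(y+\beta-q_a)/(2\beta)$. The candidate is within $\beta$ of $\max_aq_a$ exactly when $u\in U_m$, where

$$U_n=\{u\in[0,\infty)^n:\ \min_au_a\le1\}.$$

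The following lemma determines when polynomials can distinguish this case from that of a candidate that is too large.

**Lemma 5.** *Let $n\ge1$ be an integer.*

*(a) If $\tau>\Lambda_M(n)$, some $\Psi\in\mathcal P_M$ satisfies $\Psi\le-1$ on $U_n$ and $\Psi\ge1$ on $[\tau,\infty)^n$.*

*(b) If $0<\tau<\Lambda_M(n)$, the only $P\in\mathcal P_M$ with $P\le0$ on $U_n$ and $P\ge0$ on $[\tau,\infty)^n$ is $P=0$. For $M=1$ this remains true with $[\tau,\tau+1]^n$ in place of $[\tau,\infty)^n$.*

Part (a) supplies a score for Algorithm 1. By duality, part (b) supplies the measures for Lemma 3. Together they give the main result.

**Theorem 6.** *Let $m\ge2$ and $M\ge1$. Put $m'=m$ if $M=1$, and $m'=m-1$ otherwise.*

*(a) For every $\beta>0$,*

$$E_\infty(\beta)\le(2\Lambda_M(m)+1)\beta,\qquad E^{\rm free}_\infty(\beta)\le(\Lambda_M(m)+1)\beta.$$

*(b) Already for classes of two constant functions,*

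$$\liminf_{\beta\to0}\frac{E_\infty(\beta)}\beta\ge2\Lambda_M(m')+1,\qquad \liminf_{\beta\to0}\frac{E^{\rm free}_\infty(\beta)}\beta\ge\Lambda_M(m')+1.$$

*(c) For every $\beta>0$,*

$$\tfrac1{4000}\min\{1,m^{1/M}\beta\}\le E^{\rm free}_\infty(\beta)\le E_\infty(\beta)\le3\min\{1,m^{1/M}\beta\}.$$

For $M=1$ the limiting factors are exactly $2m+1$ and $m+1$. For $M\ge2$, (3) shows that the factors in (a) and (b) differ by a ratio of at most $(m/(m-1))^{1/M}$. If $M\to\infty$ after $\beta\to0$, they tend to $3$ and $2$. These are also the optimal factors for proper and improper density estimation (Bousquet, Kane and Moran, 2019).

### 4.3 Weighted $p$-Norms

A bound in a $p$-norm allows the class to fit poorly on a small set of states. The next lemma, in the coordinates $u=1-q$, shows that a set of measure of order $t^{m-1}$ can conceal a shift of the value by $t$ everywhere else.

**Lemma 7.** *There is $C_0>0$, depending only on $m$, with the following property. For every $M$ and all sufficiently small $t>0$, there are probability measures $\pi_0\equiv\pi_1$ on $\{u\in[0,1]^m:\min_au_a\le t\}$ such that*

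$$\pi_i\{\min_au_a\ne it\}\le C_0(M^2t)^{m-1},\qquad i=0,1.$$

A score built from the Fejér kernel shows that this construction is optimal.

**Theorem 8.** *Let $m\ge2$, $M\ge1$ and $1\le p<\infty$, and put*

$$s(\beta)=\beta^{\frac p{p+m-1}}\,M^{-\frac{2(m-1)}{p+m-1}}.$$

*For all $\beta$ below a threshold depending on $m,M,p$,*

$$c\,s(\beta)\le E^{\rm free}_p(\beta)\le E_p(\beta)\le C\,s(\beta).$$

*The constant $c>0$ depends only on $m$ and $p$. So does $C$ if $p>1$. If $p=1$, then $C$ may also depend on $M$.*

In particular, for fixed $M$ and finite $p$, no algorithm has an error bound of the form $C\beta+o(1)$ as $N\to\infty$, uniformly over kernels.

## 5. Error Propagation and Global Error Bounds

Haesaert, Babuska and Abate (2014) propagate errors by means of the scaling factors

$$B=\sup_{y\in S}\int_S\frac{\max_a\kappa(y\mid x,a)\,\eta(x)}{\eta(y)}\,dx,\qquad B_0=\sup_{y\in S}\max_a\frac{\kappa(y\mid x_0,a)}{\eta(y)}.$$

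To isolate the effect of $M$, we consider models with $B,B_0\le1$.

Define $G_p(\beta)$ as in Definition 1, with the following changes. The error is $|\hat r-r^*|$. The estimator receives $H$ batches and as many successors of $x_0$ as it specifies. The class $\mathcal W$ contains the zero function. The guarantee must hold for all kernels with $B,B_0\le1$ and inherent Bellman error at most $\beta$.

**Theorem 9.** *Fix $m\ge2$, $M\ge1$, $H\ge1$ and $1\le p<\infty$. For all sufficiently small $\beta$,*

$$\tfrac1{400}Hm^{1/M}\beta\le G_\infty(\beta)\le3Hm^{1/M}\beta,\qquad cH\,s(\beta)\le G_p(\beta)\le CH\,s(\beta).$$

*The constants $c,C$ depend on the same parameters as in Theorem 8.*

## 6. Case Study

The heating benchmark used by Haesaert, Babuska and Abate has four actions and is fitted with $p=2$. We evaluate our bounds at these parameters. The results concern the worst kernel, rather than the Gaussian kernel of that benchmark.

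Theorem 8 gives a least error of order $\beta^{2/5}M^{-6/5}$ for small $\beta$. At fixed $M$, halving this quantity requires dividing $\beta$ by $2^{5/2}$.

In the uniform norm, Landen's transformation solves (2) for $M=2$:

$$\Lambda_2(n)=\frac{(1+\sqrt n)^2}{4\sqrt n}.$$

For $n=4$ this equals $9/8$, and the polynomials of Lemma 4 are $f=(4u-3)^2$ and $g=(3-2u)^2$. Theorem 6 gives the following factors as $\beta\to0$.

| Actions $m$ | Samples $M$ | Iterate in $\mathcal W$ | Arbitrary iterate |
|---|---|---|---|
| 4 | 1 | 9 | 5 |
| 4 | 2 | between 3.154 and 3.250 | between 2.077 and 2.125 |
| 100 | 1 | 201 | 101 |
| 100 | 2 | between 7.025 and 7.050 | between 4.012 and 4.025 |

For comparison, take the model of Section 4.1 with $H=1$, $m=4$, $M=1$ and $q_a=1/2$ everywhere. The class $\mathcal W=\{1/2,15/16\}$ has zero inherent Bellman error. The regression target of standard FVI has mean $15/16$, so least squares selects the wrong function as $N\to\infty$. Algorithm 1, run with the score of Appendix D and any sufficiently small $\beta$, selects the right one.

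## 7. Conclusions and Future Work

With a fixed number of samples per action, the dependence of FVI on the inherent Bellman error cannot be retained once the sampling term is removed. For finite classes and known $\beta$, the optimal loss is a factor of order $m^{1/M}$ in the uniform norm. In a $p$-norm, for small $\beta$, it is a change of exponent to $p/(p+m-1)$.

Several questions remain. For $M\ge2$, the limiting factor is determined only up to the shift from $m$ to $m-1$. For $p=1$, the dependence of the constant on $M$ is not determined. We have not optimized the number of base points, which for our scores can be exponential in $mM$. Finally, the lower bounds concern base points drawn from $\eta$, and do not apply to algorithms that choose their own states.

## References

- N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. AMS, 1990.
- P. Amortila, N. Jiang and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. ICML, 2023.
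- G. D. Anderson, M. K. Vamanamurthy and M. Vuorinen. *Conformal Invariants, Inequalities, and Quasiconformal Maps*. Wiley, 1997.
- R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.* 50, 1995.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.
- O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. COLT, 2019.
- S. Haesaert, R. Babuska and A. Abate. Sampling-based approximations with quantitative performance for the probabilistic reach-avoid problem over general Markov processes. arXiv:1409.0553, 2014.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR* 9, 2008.
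- A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.* 42, 2013.
- A. A. Sherstov. Breaking the Minsky–Papert barrier for constant-depth circuits. STOC, 2014.
- S. Summers and J. Lygeros. Verification of discrete time stochastic hybrid systems: a stochastic reach-avoid decision problem. *Automatica* 46, 2010.
- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. NeurIPS, 2017.
- Y. Wang, T. Z. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. NeurIPS, 2022.
- G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang and C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. COLT, 2021.
- S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

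## Appendix A. Proofs of Lemmas 2 and 3

**Lemma 2.** Each $L(w,w^\circ)$ is an average of $N$ independent variables in $[-b,b]$. Hoeffding's inequality and a union bound give $w^\circ\in\mathcal C$ with the stated probability. Since $L$ is antisymmetric, any two members of $\mathcal C$ are within $D$ of each other. This proves the first claim. If $p=\infty$, then $\max_{\mathcal C}w-\min_{\mathcal C}w\le D$ almost everywhere, which proves the second. ∎

**Lemma 3.** The base points and the successors of $x_0$ are independent of $i$ and $q$. With probability at least $1-N^2/J$, the base points lie in distinct cells. Condition on such base points. Given $i$, their vectors $q$ are then independent with law $\pi_i$.

At one base point, record which of the three intervals contains each successor. Given $q$, the probability of any such record is a product of $M$ affine factors in each $q_a$, so it is a polynomial in $\mathcal P_M$. Its mean is the same under $\pi_0$ and $\pi_1$. The positions within the intervals are uniform. Thus the conditional law of the data does not depend on $i$. ∎

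We use Lemma 3 as follows. Call a kernel *admissible* if it satisfies the constraints in the relevant definition. Say that an accuracy $\Delta$ *reveals $i$* if two conditions hold as $J\to\infty$, with $N$ fixed:

- the drawn kernel is admissible with probability $1-o(1)$;
- there is a guess of $i$, computed from the output, such that the event "the error is at most $\Delta$ and the guess is wrong" has probability $o(1)$.

Such an accuracy cannot be guaranteed. Otherwise the guess would be right with probability at least $3/4-o(1)$.

## Appendix B. Proof of Lemma 4

For $n>1$ let

$$\phi_n(z)=\operatorname{cd}^2\!\big(\mathsf K(\sqrt{1-1/n})\,z,\ \sqrt{1/n}\big),$$

where $\operatorname{cd}$ is the Jacobi elliptic function. We use its standard properties (Akhiezer, 1990). The function $\phi_n$ is even and elliptic of order two, with periods $2\omega(n)$ and $2\mathrm i$. It is real and strictly monotone along each of three segments:

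- on $[0,\omega(n)]$ it runs from $1$ to $0$;
- on $[0,\mathrm i]$ it runs from $1$ to $n$;
- on $\mathrm i+[0,\omega(n)]$ it runs from $n$ to $\infty$.

By (2), $\phi_n$ is also an even elliptic function for the period lattice of $\phi_\Lambda$, and for that lattice it has order $2M$. Therefore $\phi_n=R\circ\phi_\Lambda$ for a rational function $R$ of degree $M$. This function is real on $[0,1]$, so $R=f/g$ with coprime real polynomials.

As $z$ traverses $[0,M\omega(n)]$, the value $\phi_\Lambda(z)$ traverses $[0,1]$ once, while $\phi_n(z)$ traverses $[0,1]$ exactly $M$ times. As $z$ traverses $\mathrm i+[0,M\omega(n)]$, the value $\phi_\Lambda(z)$ increases from $\Lambda$ to $\infty$, while $\phi_n(z)$ traverses $[n,\infty]$ exactly $M$ times, starting at $n$. The segment $[0,\mathrm i]$ shows that $R$ maps $[1,\Lambda]$ onto $[1,n]$.

It follows that $fg\ge0$ on $[0,\infty)$. A sign change of $f$ or $g$ in $(0,\infty)$ would then require a common zero. So both can be taken nonnegative there, and statements 1–3 follow from the preceding paragraph. ∎

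## Appendix C. Proof of Lemma 5

**Part (a).** Choose the real number $n_1>n$ with $\Lambda_M(n_1)=\tau$. Take $f,g$ from Lemma 4 for $n_1$, and put

$$P(u)=\prod_af(u_a)-\sum_ag(u_a)\prod_{a'\ne a}f(u_{a'}).$$

If $u\in U_n$ and $u_a\le1$, then $P(u)\le(f(u_a)-g(u_a))\prod_{a'\ne a}f(u_{a'})\le0$.

On $[\tau,\infty)$ the polynomial $f$ has no zero, because $f\ge n_1g\ge0$ and $f,g$ are coprime. So it is bounded below there by some $f_0>0$. On $[\tau,\infty)^n$ we obtain $P\ge(1-n/n_1)f_0^n=:c_0>0$. Take $\Psi=2P/c_0-1$.

**Part (b).** If $n=1$, then $P$ vanishes on $[\tau,1]$, and we are done. Let $n\ge2$, $\Lambda=\Lambda_M(n)$ and $I=(0,1)\cup(n,\infty)$.

*Step 1: degree one.* Suppose that $Q\in\mathcal P_1$ satisfies $Q\le0$ on $I^n\cap U_n$, and hence on its closure. We claim that

$$Q(n,\dots,n)\le0.\tag{4}$$

Averaging over permutations of the variables preserves the hypothesis and the value in (4). We may therefore write $Q=\sum_{j=0}^nc_je_j$ in terms of the elementary symmetric polynomials.

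For $j<n$, set $j$ variables equal to $v$ and the others to $0$. Letting $v\to\infty$ gives $c_j\le0$. Next set one variable equal to $1$ and the others to $v$. The coefficient of $v^{n-1}$ gives $c_n+c_{n-1}\le0$. At $(n,\dots,n)$ both $e_n$ and $e_{n-1}$ equal $n^n$, and (4) follows.

*Step 2: summing over roots lowers the degree to one.* Take $f,g$ from Lemma 4 for $n$. For a univariate polynomial $h$ of degree at most $M$, put

$$\tilde h(y)=\sum_{u:\ f(u)=yg(u)}\frac{h(u)}{g(u)},$$

where the complex roots are counted with multiplicity. We omit the value of $y$, if any, at which $f-yg$ has degree below $M$. By coprimality, $g$ does not vanish at these roots. The sum is symmetric in the roots, so $\tilde h$ is a rational function of $y$.

Since $f,g$ have no common zero and one of them has degree $M$, there is a constant $C$ with $|h|\le C(|f|+|g|)$ on $\mathbb C$. Hence $|\tilde h(y)|\le CM(1+|y|)$. A rational function with this bound is affine.

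*Step 3: the critical value.* Suppose that $P\in\mathcal P_M$ is nonpositive on $U_n$ and nonnegative on $[\Lambda,\infty)^n$. For $y\in I^n$ let

$$Q(y)=\sum_{u_1:\,f(u_1)=y_1g(u_1)}\cdots\sum_{u_n:\,f(u_n)=y_ng(u_n)}\frac{P(u)}{g(u_1)\cdots g(u_n)}.$$

Applying Step 2 to each monomial shows that $Q$ agrees on $I^n$ with a polynomial in $\mathcal P_1$.

By Lemma 4, all roots in this sum are real and positive, and all denominators are positive. If some $y_a<1$, every $u$ in the sum lies in $U_n$, so $Q(y)\le0$. Thus (4) holds.

Now take $y=(v,\dots,v)$ with $v>n$. Every term of the sum is nonnegative. If $u(v)$ is the smallest root of $f-vg$, then

$$0\le P(u(v),\dots,u(v))\le g(u(v))^n\,Q(v,\dots,v).$$

Letting $v\downarrow n$ and using (4) gives $P(\Lambda,\dots,\Lambda)=0$.

*Step 4: dilation.* Let $P$ be as in the statement. For every $\lambda\in[\tau/\Lambda,1]^n$, the polynomial $P(\lambda_1u_1,\dots,\lambda_nu_n)$ satisfies the assumptions of Step 3. So $P$ vanishes on $[\tau,\Lambda]^n$, and $P=0$.

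For the last assertion, let $M=1$. Apply Step 1 directly to the dilations with $\lambda\in(0,1]^n$. This gives $P\le0$ on $(0,n]^n$. If also $P\ge0$ on $[\tau,\tau+1]^n$, then $P$ vanishes on a box with nonempty interior, so $P=0$. ∎

## Appendix D. Proof of Theorem 6

**Part (a).** Fix $\tau>\Lambda_M(m)$, take $\Psi$ from Lemma 5(a) with $n=m$, and let $D=2\tau\beta$. For $y-z>D$ put

$$\ell_{y,z}(q)=\Psi\Big(\frac{y+\beta-q_1}{2\beta},\dots,\frac{y+\beta-q_m}{2\beta}\Big).$$

Extend this by antisymmetry, and by zero when $|y-z|\le D$.

Let $y-z>D$ and $V=\max_aq_a$. If $|V-y|\le\beta$, the argument of $\Psi$ lies in $U_m$, so $\ell_{y,z}(q)\le-1$. If $|V-z|\le\beta$, each of its coordinates exceeds $\tau$, so $\ell_{y,z}(q)\ge1$.

Hence, if $\|w^\circ-\mathsf TW\|_\infty\le\beta$, the integral in Lemma 2 is at least $\eta\{|w-w^\circ|>D\}$. Let $\zeta$ be the least positive value of this measure over pairs in $\mathcal W$, or $\zeta=1$ if there is none. It does not depend on the kernel. For large $N$, Lemma 2 gives the errors $D+\beta$ and $D/2+\beta$. Finally let $\tau\downarrow\Lambda_M(m)$.

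**Part (b).** Fix $0<\tau<\Lambda_M(m')$. Let $Z_0=U_{m'}$. Let $Z_1=[\tau,\tau+1]^{m'}$ if $M=1$, and $Z_1=[\tau,\infty)^{m'}$ otherwise.

The evaluations at points of $Z_i$ generate a convex cone in the dual of $\mathcal P_M$. This cone has nonempty interior, because no nonzero polynomial vanishes on $Z_i$. If the two interiors were disjoint, a separating hyperplane would contradict Lemma 5(b). So the cones have a common interior point.

A small multiple of any prescribed evaluation can be subtracted from this point without leaving either cone. We therefore obtain finitely supported positive measures $\pi_0\equiv\pi_1$ on $Z_0$ and $Z_1$, with atoms at $(0,\dots,0)$ and $(\tau+1,\dots,\tau+1)$ respectively. Their masses agree, and we normalize them. If $m'=m-1$, append the constant coordinate $u_m=\tau+1$ to both.

Put $q=1-2\beta u$. The supports are finite, so $q\in[0,1]^m$ for small $\beta$. Then:

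- under $\pi_0$, $V\in[1-2\beta,1]$, and $V=1$ with positive probability;
- under $\pi_1$, $V\in[1-2(\tau+1)\beta,\,1-2\tau\beta]$, and the lower endpoint has positive probability.

Use Lemma 3 with $H=1$ and $\mathcal W=\{w_0,w_1\}$, where $w_0=1-\beta$ and $w_1=1-(2\tau+1)\beta$. Every drawn kernel is admissible. With probability $1-o(1)$ some cell carries the endpoint just mentioned, and then $\|w_{1-i}-V\|_\infty\ge(2\tau+1)\beta$. For estimators in $\mathcal W$, every smaller accuracy thus reveals $i$.

For an arbitrary estimator let $v=1-(\tau+1)\beta$. Guess $1$ if $\eta\{\hat W\le v\}\ge1/2$, and guess $0$ otherwise. Suppose that $i=0$ and the guess is $1$. Then at least $J/2-N$ cells contain no base point and meet $\{\hat W\le v\}$ in positive measure. Given $i$, the data and the output, their vectors are still independent with law $\pi_0$. With conditional probability $1-o(1)$, one of them has $V=1$, and the error is at least $(\tau+1)\beta$. The case $i=1$ is symmetric. So every accuracy below $(\tau+1)\beta$ reveals $i$.

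Letting $\tau\uparrow\Lambda_M(m')$ proves (b).

**Part (c).** The upper bound follows from (a), (3) and the trivial bound $E_\infty\le1$. For the lower bound, monotonicity in $\beta$ lets us assume $\beta\le m^{-1/M}$. Put $n=m-1$ and $\tau=n^{1/M}/484$, so that $\tau\ge m^{1/M}/968$.

Suppose first that $\tau<2$. Take $\mathcal W=\{1\}$. On each cell independently, let all $q_a$ equal $1$ or all equal $1-\beta$, with equal probabilities. Given the data and the output, each cell without a base point has error at least $\beta/2$ with probability at least $1/2$, independently of the others. Letting $J\to\infty$ gives $E_\infty^{\rm free}(\beta)\ge\beta/2\ge m^{1/M}\beta/4000$.

Now let $\tau\ge2$. We cancel one term of a product measure, in the spirit of Sherstov (2014). Let $\mu$ and $\nu$ be uniform on $M+1$ equally spaced nodes, including the endpoints, of $[0,1]$ and $[\tau,2\tau]$ respectively. For either set of nodes, on an interval of length $l$, the $j$th Lagrange basis polynomial is bounded on $[0,2\tau]$ by

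$$\frac{(2\tau M/l)^M}{j!\,(M-j)!}\le\Big(\frac{4e\tau}l\Big)^M\le\frac{(22\tau/l)^M}{M+1}.$$

Put $\epsilon=22^{-M}$. Interpolation gives signed measures $\mu'\equiv\mu$ and $\nu'\equiv\nu$ with

$$|\mu'|\le\nu/\epsilon,\qquad|\nu'|\le(22\tau)^M\mu=n\epsilon\mu.$$

Define

$$\pi_1=(\nu+\epsilon\mu')^{\otimes n},\qquad \pi_0=(\nu+\epsilon\mu)^{\otimes n}-\nu^{\otimes n}+\frac1n\sum_{a=1}^n\nu^{\otimes(a-1)}\otimes\nu'\otimes\nu^{\otimes(n-a)}.$$

Then $\pi_0\equiv\pi_1$. The measure $\pi_1$ is nonnegative and supported on $[\tau,2\tau]^n$. The measure $\pi_0$ is supported on $U_n$. It is nonnegative, because the terms of its first product that contain exactly one factor $\epsilon\mu$ dominate the last sum in absolute value.

Normalize both measures, append $u_m=\tau$, and put $q=1-2\beta u$. This lies in $[0,1]^m$ because $4\beta\tau\le1$. Under $\pi_0$ we have $V\in[1-2\beta,1]$, and under $\pi_1$ we have $V=1-2\tau\beta$. With $\mathcal W=\{1-\beta,\,1-2\tau\beta\}$, every accuracy below $(\tau-1)\beta$ reveals $i$. Since $\tau-1\ge\tau/2\ge m^{1/M}/1936$, the proof is complete. ∎

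## Appendix E. Proof of Lemma 7

We start from the Minsky–Papert points $u(j)$, $j=0,\dots,2m$, with coordinates $u_a(j)=t(j-2a+1)^2$. For small $t$ they lie in $[0,1]^m$. The least coordinate of $u(j)$ is $0$ for odd $j$ and $t$ for even $j$.

Let $j$ be binomial with parameters $2m$ and $1/2$. Let $\nu_0$ and $\nu_1$ be the laws of $u(j)$ given that $j$ is odd and even, respectively. The alternating binomial sum annihilates polynomials in $j$ of degree below $2m$. Hence, for multi-indices $\mathbf k\in\{0,\dots,M\}^m$,

$$\int u^{\mathbf k}\,d(\nu_0-\nu_1)=c_{\mathbf k}t^{|\mathbf k|},\qquad c_{\mathbf k}=0\ \text{ if }|\mathbf k|<m.$$

The constants do not depend on $t$. For $\mathbf 1=(1,\dots,1)$, the constant $c_{\mathbf 1}$ depends only on $m$.

It remains to cancel the other moments with little mass. Let $D_j$ be a finitely supported signed measure on $[0,1]$ that extracts the coefficient of $u^j$ from polynomials of degree at most $M$. Markov's inequality gives $|h'(0)|\le2M^2\max_{[0,1]}|h|$ for such polynomials. By the Hahn–Banach and Carathéodory theorems, we can thus choose $D_1$ with total variation $\|D_1\|\le2M^2$. Put

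$$\Gamma_1=c_{\mathbf 1}t^{m-1}(\delta_t-\delta_0)\otimes D_1^{\otimes(m-1)}.$$

Its moment of index $\mathbf k$ is $c_{\mathbf 1}t^{|\mathbf k|}$ if $\mathbf k=(j,1,\dots,1)$ with $j\ge1$, and zero otherwise. So $\nu_0-\nu_1-\Gamma_1$ has moments $c'_{\mathbf k}t^{|\mathbf k|}$, which vanish if $|\mathbf k|<m$ or $\mathbf k=\mathbf 1$. Every remaining index satisfies

$$|\mathbf k|-\min_ak_a\ge m.\tag{5}$$

Indeed, this is clear if the minimum is zero. Otherwise, deleting one minimal entry leaves $m-1$ positive entries, at least one of which is two or more.

For each remaining $\mathbf k$, choose a coordinate $a$ with minimal $k_a$. In the product $D_{k_1}\otimes\dots\otimes D_{k_m}$, shrink the support of the $a$th factor to $[0,t]$ by the map $u\mapsto tu$, and multiply that factor by $t^{-k_a}$. The resulting measure $\sigma_{\mathbf k}$ still extracts the coefficient of $u^{\mathbf k}$, and it is supported on $\{\min_au_a\le t\}$. Therefore

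$$\Gamma=\Gamma_1+\sum_{\mathbf k}c'_{\mathbf k}t^{|\mathbf k|}\sigma_{\mathbf k}\equiv\nu_0-\nu_1.$$

By (5), $\|\Gamma\|\le2|c_{\mathbf 1}|(2M^2t)^{m-1}+O(t^m)$ as $t\to0$ with $m,M$ fixed.

Write $\Gamma=\Gamma^+-\Gamma^-$ for the Jordan decomposition. Then $\nu_0+\Gamma^-\equiv\nu_1+\Gamma^+$, and normalizing these two measures gives $\pi_0$ and $\pi_1$. ∎

## Appendix F. Proof of Theorem 8

**Lower bound.** Choose $t$ by $2C_0t^p(M^2t)^{m-1}=\beta^p$, that is,

$$t=(2C_0)^{-1/(p+m-1)}s(\beta).$$

Use Lemma 3 with the measures of Lemma 7, $q=1-u$, $H=1$, and $\mathcal W=\{1,1-t\}$. Under $\pi_i$ the mean of $|V-(1-it)|^p$ is at most $\beta^p/2$. By the law of large numbers over the cells, $\|V-(1-it)\|_p\le\beta$ with probability $1-o(1)$. Every accuracy below $t/2-\beta$ then reveals $i$. Since $\beta=o(t)$ as $\beta\to0$, the lower bound follows.

**Upper bound.** Write $s=s(\beta)$. Below, $C$ depends only on $m,p$, while $C_M$ may also depend on $M$. Both may change from line to line.

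*Step 1: a polynomial that saturates.* With $k=M+1$, let

$$\psi(u)=1-\prod_{j=1}^{M}\Big(1-\frac u{\sin^2(j\pi/k)}\Big),\qquad\text{so that}\qquad\psi(\sin^2\vartheta)=1-\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2.$$

We claim that

$$\psi(u)\ge\tfrac1{10}\min\{1,M^2u\}\ \text{ on }[0,1],\qquad|\psi(u)|\le2\min\{1,M^2|u|\}\ \text{ on }[-M^{-2},1].\tag{6}$$

Let $u_1=\sin^2(\pi/k)$, which lies in $[4/k^2,\pi^2/k^2]$. On $[0,u_1]$ every factor of the product lies in $[0,1]$, so $\psi(u)\ge u/u_1\ge M^2u/10$. On $[u_1,1]$ the trigonometric form gives $\psi(u)\ge1-1/(k^2u_1)\ge3/4$. This proves the first bound.

For the second, $0\le\psi\le1$ on $[0,1]$. Moreover, $\sum_j\sin^{-2}(j\pi/k)=(k^2-1)/3\le M^2$. Hence $|\psi(u)|\le e^{M^2|u|}-1\le2M^2|u|$ for $|u|\le M^{-2}$.

*Step 2: the score.* Let $\gamma=1/(160m)$. For $r=y-z>s$ put

$$\rho=\min\{r,M^{-2}/4\},\qquad t=\min\{1,y+\gamma\rho\},\qquad\xi_a=\frac{20\,\psi(t-q_a)}{M^2\rho},$$

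$$\chi=4\prod_a\xi_a-\frac2m\sum_a\prod_{a'\ne a}\xi_{a'}-1,\qquad\ell_{y,z}=r^p\chi.$$

Extend $\ell$ by antisymmetry, and by zero when $|y-z|\le s$. For fixed $s$ the coefficients are bounded, so this is a score.

Let $V=q_{a^*}=\max_aq_a$. If $|V-z|\le\gamma\rho$, then $t-q_a\ge\rho/2$ for all $a$. By (6) all $\xi_a\ge1$, so $\chi\ge2\prod_a\xi_a-1\ge1$.

If $|V-y|\le\gamma\rho$, then $0\le t-V\le2\gamma\rho$. By (6) all $\xi_a\ge0$, and $\xi_{a^*}\le80\gamma=1/(2m)$. So $\chi\le-1$.

*Step 3: a pointwise inequality.* For $v,v^\circ\in[0,1]$ put $r=|v-v^\circ|$ and $d=|v^\circ-V|$. We claim that

$$\ell_{v,v^\circ}(q)\ge r^p-s^p-\Theta\,d^p,\qquad\Theta=C(M^2s)^{1-m}+C_M\max\{1,s^{p-m}\}.\tag{7}$$

This is trivial if $r\le s$. Let $r>s$, and let $y,z$ be the larger and the smaller of $v,v^\circ$. If $d\le\gamma\rho$, Step 2 gives $\ell_{v,v^\circ}(q)\ge r^p$. If $d>\gamma\rho$, it suffices to show $r^p(1+|\chi|)\le\Theta d^p$. There are two cases.

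Suppose that $r\le M^{-2}/4$ and $d\le M^{-2}/2$. Then $\rho=r$ and $|t-V|\le2r+d\le M^{-2}$, so every $t-q_a$ lies in $[-M^{-2},1]$. By (6), $|\xi_a|\le40/(M^2r)$ for all $a$, and $|\xi_{a^*}|\le40(2r+d)/r\le Cd/r$. Using $r<d/\gamma$, we get

$$r^p(1+|\chi|)\le C(M^2r)^{1-m}r^{p-1}d\le C(M^2s)^{1-m}d^p.$$

In the other case $d\ge\gamma M^{-2}/4$. We have $|\psi|\le C_M$ on $[-1,1]$ and $\rho\ge r/(4M^2)$. Hence

$$r^p(1+|\chi|)\le C_Mr^{p-m}\le C_M\max\{1,s^{p-m}\}\,d^p.$$

This proves (7).

*Step 4: conclusion.* Let $\|w^\circ-\mathsf TW\|_p\le\beta$. Integrating (7) shows that Lemma 2 applies with $D^p=2s^p+\Theta\beta^p$ and $\zeta=s^p$. Thus $E_p(\beta)\le D+\beta$. Since $\beta^p=s^p(M^2s)^{m-1}$,

$$\Theta\beta^p\le s^p\big(C+C_M\max\{s^{m-1},s^{p-1}\}\big).$$

As $\beta\to0$, the second term in parentheses tends to zero if $p>1$ and stays bounded if $p=1$. Also $\beta=o(s)$. The upper bound follows. ∎

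## Appendix G. Proof of Theorem 9

**Upper bounds.** We use the propagation argument of Haesaert, Babuska and Abate (2014). For $p<\infty$, Jensen's inequality gives

$$|\mathsf TW(x)-\mathsf TW'(x)|^p\le\int_S|W-W'|^p(y)\,\max_a\kappa(y\mid x,a)\,dy.$$

Integrating against $\eta$ and using $B\le1$ shows that $\mathsf T$ is nonexpansive in $\|\cdot\|_p$. Letting $p\to\infty$ extends this to the uniform norm. Since $B_0\le1$, we also have $|\mathsf TW(x_0)-\mathsf TW'(x_0)|\le\|W-W'\|_1\le\|W-W'\|_p$.

Start from $\hat W_{N_t}=0$, and compute $\hat W_H,\dots,\hat W_1$ by Algorithm 1 with fresh batches. Every iterate lies in $\mathcal W$, so its image under $\mathsf T$ is within $\beta$ of $\mathcal W$. The bounds of Appendices D and F therefore apply at every step, with arbitrarily small failure probability. Moreover,

$$|\mathsf T\hat W_1(x_0)-r^*|\le\sum_{k=1}^H\|\hat W_k-\mathsf T\hat W_{k+1}\|_p.$$

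Finally, $\mathsf T\hat W_1(x_0)$ can be estimated to any accuracy from successors of $x_0$. This gives both upper bounds.

**Lower bounds.** The models of Section 4.1 have $B\le1$ and $B_0=1$. Let $\mathcal W$ be a finite set of constants that contains $0$ and comes within $\beta/2$ of every point of $[0,1]$. By (1), its inherent Bellman error is at most $\beta$ whenever $V$ is within $\beta/2$ of a constant in $[0,1]$. Iterating (1) gives

$$r^*=F\Big(\int V\,d\eta\Big),\qquad F(v)=\frac1H\sum_{k=1}^H\Big(1-\frac1H\Big)^{k-1}v^k.$$

Since $(1-1/H)^{H-1}\ge1/e$, with $0^0=1$, we have $F'(1)\ge(H+1)/(2e)>H/6$.

Apply Lemma 3, and let $v_i$ be the mean of $V$ under $\pi_i$. As $J\to\infty$, $r^*$ tends to $F(v_i)$ in probability. Provided that the drawn kernel is admissible with probability $1-o(1)$, every accuracy below $|F(v_0)-F(v_1)|/2$ reveals $i$. In each construction below this proviso holds, and $v_0,v_1\to1$ as $\beta\to0$. For small $\beta$ we therefore obtain

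$$G_p(\beta)\ge H|v_0-v_1|/12.\tag{8}$$

For $p<\infty$, use the measures of Appendix F with $\beta/2$ in place of $\beta$. Then $v_0-v_1=(1-o(1))t$, and (8) gives $G_p(\beta)\ge cH\,s(\beta)$.

For $p=\infty$, we use the better of two constructions. The measures of Appendix D, part (b), with $\beta/2$ in place of $\beta$, give $v_0-v_1\ge(\tau-1)\beta$ for any fixed $0<\tau<\Lambda_M(m-1)$. The measures of Lemma 7, with $t=\beta$ and $q=1-u$, keep $V$ within $\beta/2$ of $1-\beta/2$ and give $v_0-v_1=(1-o(1))\beta$. By (8) and (3),

$$\liminf_{\beta\to0}\frac{G_\infty(\beta)}{H\beta}\ge\frac{\max\{\Lambda_M(m-1)-1,\ 1\}}{12}\ge\frac{\Lambda_M(m-1)}{24}\ge\frac{m^{1/M}}{384}.$$

This proves the theorem. ∎
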